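\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\tx}{\widetilde x}
\newcommand{\eps}{\epsilon}
\begin{document}

\title{\bfseries $k$-Wise Independent Noise Need Not Lead to Quasi-Consensus of Hegselmann-Krause Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much independence noise needs in order to synchronize the Hegselmann-Krause model of $n$ agents on $[0,1]$ with confidence threshold $\eps$. Su, Chen and Hong showed that non-degenerate zero-mean i.i.d.\ noise does so up to the strength $\eps/2$. We prove that mutual independence cannot be replaced by $k$-wise independence for any fixed $k$, and that a much smaller critical strength appears. Let $n$ be even, with half of the agents starting at $0$ and half at $1$. If $n\ge C(k\ln n)^3$ and $\eps\le n^{-Ck}$, where $C$ is an absolute constant, then for every $\delta\in[2\eps/n,\eps/2]$ there is a $k$-wise independent noise, uniform on $\{-\delta,\delta\}$, under which quasi-consensus is never reached. The constant $2$ is optimal. For every $\eps$, four-wise independent zero-mean noise with variances bounded away from zero almost surely unites two equal camps if its strength is at most $2\eps/(n+60)$, and it succeeds from every initial state if its strength is at most $\eps/(16n^2)$. For $\eps<1$, arbitrarily weak three-wise independent noise can fail.
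\end{abstract}

\section{Introduction}

A basic question about a multi-agent system is whether local interaction produces global agreement. In the Hegselmann-Krause (HK) model of opinion dynamics \cite{HK}, each agent repeatedly moves to the mean of the opinions within a distance $\eps$ of its own. Without noise the answer is often negative, since the group can freeze into clusters that ignore each other \cite{BHT}.

Simulations suggested that noise can reduce such disagreement \cite{Mas,Pineda}, and Su, Chen and Hong \cite{SCH} proved it. Under non-degenerate zero-mean i.i.d.\ noise bounded by $\eps/2$, all opinions almost surely come within $\eps$ of each other and stay so. They called this quasi-consensus, showed that the strength $\eps/2$ is critical, and proposed the injection of noise as an intervention. The result has been extended to the real line \cite{SGCC} and to bounded spaces of higher dimension \cite{SJYC}. Chen, Su, Ding and Hong \cite{CSDH} allowed heterogeneous thresholds and correlated noise, provided that the joint density of the noise, given the past states, is bounded below. For a common threshold they again obtained the critical strength $\eps/2$.

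These results assume mutual independence or a conditional density bound. Either assumption guarantees that long runs of favorable noise eventually occur. The standard weakening of mutual independence, and a common requirement on pseudorandom sources, is $k$-wise independence. It fixes the joint law of any $k$ noise values, but it does not guarantee such runs. We know of no earlier result on the HK model under this assumption.

The main contribution of this paper is an example showing that the theorem of \cite{SCH} fails under $k$-wise independence for every fixed $k$, together with a matching positive result. For two equal camps, the critical ratio of noise strength to confidence threshold, taken in the worst case over $\eps$ and over the joint law of symmetric two-valued noises, is
\[
0\quad (k\le3),\qquad\qquad \frac2n+O\Big(\frac1{n^2}\Big)\quad(k\ge4\text{ fixed, } n\to\infty).
\]
Under mutual independence it is $1/2$. The example for $k\ge4$ needs $\eps\le n^{-Ck}$, while the positive results hold for all $\eps$.

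For $k\ge4$ the noise cannot simply keep the camps apart: they are forced to meet again and again. In our example, each meeting triggers a short noise pattern that exchanges agents between the camps. The new camps are chosen according to the noise still to come, which then carries them apart without further alteration. Because the time of a meeting is unpredictable, the pattern can be hidden from all polynomials of degree $k$. Exchanging agents requires a strength of about $2\eps/n$, which explains the critical value.

Several tools are borrowed. Janson \cite{Janson} and Benjamini, Kozma and Romik \cite{BKR} showed how far sums of pairwise independent variables can be from ordinary random walks. Our three-wise independent example and our fourth-moment lemma are simple variations on their work. The duality between $k$-wise independent laws and polynomials is standard \cite{BGP}, and its combination with hypercontractivity to find such laws on a prescribed set is due to Austrin and H\aa stad \cite{AH}. The energy in Section~\ref{sec:suff} comes from the noise-free theory \cite{RMF,Martinsson}. Treating the noise as a control input follows \cite{CSDH}, and heavy clusters joined by a light bridge are familiar from slowly converging configurations \cite{WH}.

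Section~\ref{sec:model} describes the model, and Section~\ref{sec:crit} states the result on the critical noise. Its two directions are proved in Sections~\ref{sec:suff} and~\ref{sec:nec}. Section~\ref{sec:ex} illustrates the exchange of agents, and Section~\ref{sec:con} lists what remains open.

\section{HK Models}\label{sec:model}

Let $\V=\{1,\dots,n\}$ with $n\ge2$, and let $\eps\in(0,1]$. Agent $i$ has the opinion $x_i(t)\in[0,1]$ at time $t$. Its neighbor set and its local average are
\[
\mathcal N_i(t)=\{j\in\V:|x_j(t)-x_i(t)|\le\eps\},\qquad
\tx_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t).
\]
We say that $i$ \emph{sees} its neighbors. The original model is $x_i(t+1)=\tx_i(t)$, and the noisy model of \cite{SCH} is
\begin{equation}\label{model}
x_i(t+1)=\Pi\big(\tx_i(t)+\xi_i(t+1)\big),\qquad \Pi(z)=\min\{1,\max\{0,z\}\}.
\end{equation}
The initial state is deterministic. The noise has \emph{strength at most} $\delta$ if $|\xi_i(t)|\le\delta$ for all $i,t$, and we always assume $\delta\le\eps/2$. Two elementary facts will be used freely: $|x_i(t+1)-\tx_i(t)|\le\delta$, and $x_i(t)\le x_j(t)$ implies $\tx_i(t)\le\tx_j(t)$.

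The noise is \emph{$k$-wise independent} if any $k$ members of the family $\{\xi_i(t):i\in\V,\,t\ge1\}$ are mutually independent. It is a \emph{sign noise} of strength $\delta>0$ if $\xi_i(t)=\delta\omega_i(t)$, where each $\omega_i(t)$ is uniform on $\{-1,1\}$.

An initial state consists of \emph{two equal camps} if $n=2m$, $m$ agents share one opinion, and the other $m$ share an opinion more than $\eps$ away. It is \emph{polarized} if these two opinions are $0$ and $1$.

\section{Critical Noise for Quasi-Consensus}\label{sec:crit}

\begin{defn}[\cite{SCH}]
Let $d_\V(t)=\max_{i,j}|x_i(t)-x_j(t)|$. System \eqref{model} \emph{reaches quasi-consensus} if $\limsup_{t\to\infty}d_\V(t)\le\eps$. It does so \emph{in finite time} if $d_\V(t)\le\eps$ for all large $t$.
\end{defn}

If $d_\V(t)\le\eps$, all local averages coincide, so $d_\V(t+1)\le2\delta\le\eps$. A single such time therefore gives quasi-consensus in finite time.

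The sufficient condition of \cite{SCH} reads as follows. Suppose that the noises are mutually independent and that, for some $a,p>0$ and all $i,t$,
\begin{equation}\label{sch}
|\xi_i(t)|\le\eps/2,\qquad P\{\xi_i(t)\ge a\}\ge p,\qquad P\{\xi_i(t)\le-a\}\ge p.
\end{equation}
Then, from any initial state, \eqref{model} almost surely (a.s.) reaches quasi-consensus in finite time. To measure what survives under limited independence, we consider the simplest noise.

\begin{defn}
For even $n$, the \emph{critical ratio} $\rho_k(n)$ is the supremum of all $r\in[0,1/2]$ with the following property. For every $\eps\in(0,1]$, every $k$-wise independent sign noise of strength $\delta\in(0,r\eps]$ and every initial state of two equal camps, \eqref{model} a.s.\ reaches quasi-consensus in finite time.
\end{defn}

Under mutual independence the corresponding ratio is $1/2$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every even $n$:\\
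(i) $\rho_k(n)=0$ if $k\le3$;\\
(ii) if $k\ge4$ and $n\ge C(k\ln n)^3$, then
\[
\frac2{n+60}\le\rho_k(n)\le\frac2n .
\]
\end{thm}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:three}. The two bounds in (ii) follow from Theorems~\ref{thm:suff} and~\ref{thm:nec}.
\end{proof}

\begin{rem}
The order $k$ may grow as fast as a small multiple of $n^{1/3}/\ln n$. Throughout this range, independence beyond order four does not change the leading term of the critical ratio.
\end{rem}

\begin{rem}
If all initial states are admitted in the definition, the same theorems place the ratio between $1/(16n^2)$ and $2/n$ under the conditions of (ii). We do not determine its order in that case.
\end{rem}

For an intervention, the theorem means that weak noise is more reliable than strong noise. A weak source needs only four-wise independence. A stronger source may fail forever, although it is far below $\eps/2$ and any $k$ of its outputs are exactly i.i.d.

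\section{A Sufficient Condition for Quasi-Consensus}\label{sec:suff}

In this section the noises need not be two-valued or identically distributed.

\begin{thm}\label{thm:suff}
Let $\eps\in(0,1]$. Suppose the noise is four-wise independent, $E\xi_i(t)=0$ for all $i,t$, and $\inf_{i,t}E\xi_i^2(t)=\sigma^2>0$. Then \eqref{model} a.s.\ reaches quasi-consensus in finite time in each of the following cases:\\
(i) the strength is at most $\eps/(16n^2)$, and $x(0)$ is arbitrary;\\
(ii) the strength is at most $2\eps/(n+60)$, and $x(0)$ consists of two equal camps.
\end{thm}

We need one probabilistic lemma and two deterministic ones. Call a nonempty set $A\subset\V$ a \emph{left group} at time $t$ if its members see each other, their opinions are less than $1$, and $x_i(t)\le x_j(t)$ whenever $i\in A$ and $j\notin A$.

\begin{lem}\label{lem:left}
For bounded noise satisfying the independence and moment conditions of Theorem~\ref{thm:suff}, a.s.\ no set is a left group at all sufficiently large times.
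\end{lem}

\begin{proof}
Suppose $A$ is a left group at times $t$ and $t+1$, and let $a(t)$ be its mean opinion. For $i\in A$ we have $\tx_i(t)\ge a(t)$, and $x_i(t+1)$ is not truncated at $1$. Hence
\[
a(t+1)\ge a(t)+\frac1{|A|}\sum_{i\in A}\xi_i(t+1).
\]
The opinions and the noises are bounded. It therefore suffices to show that, for each fixed nonempty $A$ and each integer $b\ge1$, the event
\[
\Omega_b=\Big\{\sum_{r=s+1}^t\sum_{i\in A}\xi_i(r)\le b\ \text{ for all }0\le s<t\Big\}
\]
has probability zero.

Divide time into blocks of length $N$. Let $G_j$ be the total noise of $A$ in the $j$th block, divided by its standard deviation. By four-wise independence, $EG_j=0$, $EG_j^2=1$ and $EG_j^4\le3+\delta^2/(\sigma^2N)\le4$ for large $N$. Moreover, the $G_j$ are uncorrelated, and so are the $G_j^2$.

On $\Omega_b$ we have $G_j\le\eta:=b/(\sigma\sqrt N)$ for all $j$. Put $K=1/(8\eta)$. Every real $g\le\eta$ satisfies $g^2\le K|g|+g^4/K^2$ and $|g|\le2\eta-g$. Thus, on $\Omega_b$,
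\[
\frac1J\sum_{j=1}^J(G_j^2+KG_j)\le\frac14+\frac1{K^2J}\sum_{j=1}^JG_j^4 .
\]
The left side tends to $1$ in probability as $J\to\infty$. By Markov's inequality, the right side exceeds $3/4$ with probability at most $8/K^2$. Hence $P(\Omega_b)\le8/K^2$, and we let $N\to\infty$.
\end{proof}

\begin{lem}\label{lem:weak}
For every initial state and every noise sequence bounded by $\delta=\eps/(16n^2)$, the neighbor graph is eventually constant and is a disjoint union of cliques.
\end{lem}

\begin{proof}
Let $\mathcal E(t)=\sum_{i<j}\min\{\eps^2,(x_i(t)-x_j(t))^2\}$, and let $\nu(t)$ be the number of pairs of non-neighbors. Fix $t$. Let $M$ be the adjacency matrix, with ones on the diagonal, and put $d_i=|\mathcal N_i(t)|$, $D=\mathrm{diag}(d_i)$ and $\|z\|_D^2=z^TDz$. Write $x=x(t)$, $\xi=\xi(t+1)$, $\Delta=\tx(t)-x$ and $w=\Delta+\xi$. Truncation does not increase distances, so
\begin{equation}\label{en1}
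\mathcal E(t+1)\le\eps^2\nu(t)+(x+w)^T(D-M)(x+w).
\end{equation}
Since $\mathcal E(t)=\eps^2\nu(t)+x^T(D-M)x$ and $(D-M)x=-D\Delta$, this gives
\begin{equation}\label{en2}
\mathcal E(t+1)-\mathcal E(t)\le-w^T(D+M)w+2w^TD\xi .
\end{equation}

We claim that $w^T(D+M)w\ge\|w\|_D^2/7$. Group the agents into cells according to the intervals $[l\eps,(l+1)\eps)$, $l\in\mathbb Z$. Each cell is a clique, and all other edges join adjacent cells. Let $Q_1=\sum_I|I|\sum_{i\in I}w_i^2$, where $I$ runs over the cells, and let $Q_2$ be the sum of $(w_i+w_j)^2$ over the edges between different cells. Then
\[
w^T(D+M)w=\frac12\sum_{i,j}M_{ij}(w_i+w_j)^2\ge Q_1+Q_2 .
\]
Charge each edge $\{i,j\}$ between cells to an endpoint $j$ whose cell is at least as large as that of $i$, and use $w_i^2+w_j^2\le2(w_i+w_j)^2+3w_j^2$. An agent in a cell $I$ is charged at most $2|I|$ times. Therefore $\|w\|_D^2\le7Q_1+2Q_2$, which proves the claim.

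Call $t$ \emph{active} if the graph is not a disjoint union of cliques. At an active time two non-neighbors have a common neighbor, so some edge is longer than $\eps/2$. Let $S$ be the set of agents to the left of its midpoint. Then
\[
\sum_{i\in S}d_i\Delta_i=-\sum_{i\notin S}d_i\Delta_i=\sum_{i\in S,\,j\notin S}M_{ij}(x_j-x_i)>\eps/2 .
\]
As $\sum_id_i\le n^2$, the Cauchy-Schwarz inequality gives $\|\Delta\|_D\ge\eps/n=16n\delta$. Also $\|\xi\|_D\le n\delta$, so $\|w\|_D\ge15n\delta$. By \eqref{en2},
\[
\mathcal E(t+1)-\mathcal E(t)\le-\|w\|_D\big(\|w\|_D/7-2n\delta\big)\le-2n^2\delta^2 .
\]

At an inactive time, neighbors have the same local average, so no edge is lost in the next step. If the times $s,\dots,t$ are all inactive, \eqref{en1} therefore gives
\[
\mathcal E(t+1)\le\eps^2\nu(t)+\sum_{i<j}(\xi_i-\xi_j)^2\le\eps^2\nu(s)+n^2\delta^2\le\mathcal E(s)+n^2\delta^2 .
\]
Thus $\mathcal E$ drops by at least $n^2\delta^2$ from each active time to the next, and there are finitely many active times. After the last one the graph can only gain edges, so it becomes constant.
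\end{proof}

For two equal camps, noise almost as strong as $2\eps/n$ still cannot carry an agent from one side to the other. This gives the next lemma, whose proof is in Appendix~\ref{app:two}.

\begin{lem}\label{lem:two}
Let $x(0)$ consist of two equal camps, and let the noise sequence be bounded by $2\eps/(n+60)$. If $d_\V(t)>\eps$ for all $t$, then some set is a left group at all sufficiently large times.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Consider the event that $d_\V(t)>\eps$ for all $t$. In case (i), the final graph of Lemma~\ref{lem:weak} has at least two cliques, and the leftmost one is a left group at all large times. (Separate cliques cannot pass each other, since $2\delta\le\eps$.) In case (ii), Lemma~\ref{lem:two} provides such a group. By Lemma~\ref{lem:left}, the event has probability zero.
\end{proof}

\section{A Necessary Condition for Quasi-Consensus}\label{sec:nec}

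We now show that a guarantee valid for all $\eps$ and all $k$-wise independent noises needs both a small strength and $k\ge4$.

\begin{thm}\label{thm:nec}
There is an absolute constant $C$ with the following property. Let $k\ge1$, let $n=2m$, and suppose
\begin{equation}\label{range}
n\ge C(k\ln n)^3,\qquad 0<\eps\le n^{-Ck},\qquad 2\eps/n\le\delta\le\eps/2 .
\end{equation}
Then there is a $k$-wise independent sign noise of strength $\delta$ such that, from the polarized state, a.s.\ $d_\V(t)>\eps$ for all $t$ and $\limsup_{t\to\infty}d_\V(t)\ge3\eps$.
\end{thm}

\begin{thm}\label{thm:three}
Let $n$ and $N$ be positive even integers, and suppose $0<\delta\le\eps/2$ and $(2N+6)\delta<1-\eps$. There is a three-wise independent sign noise of strength $\delta$ such that, from the polarized state, \eqref{model} reaches quasi-consensus with probability at most $1/N$.
\end{thm}

A \emph{word} of length $H$ is an array of signs $(\omega_i(t))_{i\in\V,\,1\le t\le H}$, acting as the noise $\delta\omega_i(t)$. For nonempty $A\subset\V$ put
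\[
S_A(t)=\frac1{|A|}\sum_{r=1}^t\sum_{i\in A}\omega_i(r).
\]
The system is in the \emph{split state} $(A,B,u,v)$ if $A,B$ partition $\V$ into nonempty camps, the local averages equal $u$ on $A$ and $v$ on $B$, and the \emph{gap} $v-u$ exceeds $\eps$. Then $d_\V\ge v-u$, and these data and the later noise determine the later opinions. The state, or the partition, is \emph{balanced} if $|A|=|B|$.

\begin{lem}\label{lem:camps}
Start from a split state $(A,B,u(0),v(0))$, apply any word, and define
\begin{equation}\label{rec}
u(t+1)=\frac1{|A|}\sum_{i\in A}\Pi\big(u(t)+\delta\omega_i(t+1)\big),
\end{equation}
and $v(t+1)$ likewise with $B$. If $v(s)-u(s)>\eps+2\delta$ for all $s<t$, the system is in the split state $(A,B,u(t),v(t))$ at time $t$. Moreover,
\begin{equation}\label{wall}
u(t)\le\max\{u(0),2\delta\}+\delta\max_{0\le r\le t}\big(S_A(t)-S_A(r)\big).
\end{equation}
\end{lem}

\begin{proof}
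If the gap exceeds $\eps+2\delta$, then at the next time each camp has diameter at most $2\delta\le\eps$, and the camps do not see each other. This proves the first assertion. If $u(r)<\delta$, then $u(r+1)<2\delta$. Otherwise $u(r+1)\le u(r)+\delta(S_A(r+1)-S_A(r))$. Considering the last $r<t$ with $u(r)<\delta$, if there is one, gives \eqref{wall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Divide time into blocks of length $N$, and toss one coin for the whole process. With probability $1-1/N$, give each agent in each block an independent, uniformly chosen string of $N$ signs with sum zero. With probability $1/N$, give each agent in each block an independent uniform sign, repeated $N$ times.

Products of an odd number of signs have mean zero by symmetry. So do products of two signs from different agents or different blocks. Two signs of one agent in one block have correlation
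\[
-\Big(1-\frac1N\Big)\frac1{N-1}+\frac1N=0 .
\]
Hence the signs are uniform and three-wise independent.

In the first outcome of the coin, $|S_A(t)|,|S_B(t)|\le N/2$ for all $t$. By \eqref{wall} and its mirror image, $u(t)\le(N+2)\delta$ and $v(t)\ge1-(N+2)\delta$. The gap therefore exceeds $\eps+2\delta$ forever.
\end{proof}

The proof of Theorem~\ref{thm:nec} takes four more lemmas. The first shows that noise of strength $2\eps/n$ can regroup two nearby camps at will.

\begin{lem}\label{lem:regroup}
Let $n=2m\ge4$, $\eps/m\le\delta\le\eps/2$ and $L=3n^3$. Start from a balanced split state $(A,B,u,v)$ with $v-u\le3\eps$ and $v+L\delta\le1$. For every balanced partition $(A',B')$ there is a word of length $L$ along which $d_\V>\eps$, and which ends in a split state $(A',B',u',v')$ with $v'-u'\ge4\eps$.
\end{lem}

\begin{proof}
No truncation at $1$ can occur in $L$ steps. First give all agents the sign $+$ for $n^3$ steps. This translates the state, and no truncation at $0$ can occur in the next $n^3$ steps.

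Consider a split state with gap in $(\eps,3\eps]$, and an agent $c$ whose removal leaves camps of sizes $m-1$ and $m$, in either order. We transfer $c$ to the other camp in at most $n^2$ steps, ending again with a gap in $(\eps,3\eps]$. By symmetry let $c$ be in the left camp. Let $X$ be the rest of that camp and $Y$ the right camp, and put $p=|X|$, $q=|Y|$.

While the gap exceeds $\eps+2\delta$, give $+$ to the left camp and $-$ to the right camp. After at most $m$ steps the gap $g$ lies in $(\eps,\eps+2\delta]$. Next give $+$ to $c$ and $-$ to everyone else. The opinions are now \emph{bridged}: $X$ and $Y$ each occupy one point, and $c$ lies between them, at distances $l\le\eps$ from $X$ and $r\le\eps$ from $Y$, with $d=l+r>\eps$. Indeed, $l=2\delta$ and $r=g-2\delta$.

As long as the opinions are bridged, give $-$ to $X$ and $+$ to $Y\cup\{c\}$. Measured from the position of $X$, the three local averages are
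\[
\frac l{p+1}\le\frac{l+qd}n\le d-\frac r{q+1}.
\]
So the order of the three groups is kept. Since $\{p+1,q+1\}=\{m,m+1\}$ and $p+q+1=n$, the new distances satisfy
\begin{align*}
r'&=\frac{pd+r}n-\frac r{q+1}\le\frac d2\le\eps,\\
d'&=d-\frac l{p+1}-\frac r{q+1}+2\delta\ge d+\frac{\eps}{m(m+1)}.
\end{align*}
Bridged opinions have $d\le2\eps$. Thus after at most $m(m+1)$ steps we have $l>\eps$, $r\le\eps$ and $d\le2\eps+2\delta$. This is a split state with camps $X$ and $Y\cup\{c\}$ and with gap in $(\eps,3\eps]$. The transfer took at most $(m+1)^2\le n^2$ steps, and $d_\V>\eps$ throughout.

Now alternately transfer an agent of $A\setminus A'$ to the right and an agent of $B\setminus B'$ to the left. At most $n$ transfers, and hence at most $n^3$ steps, produce the camps $A',B'$. In the remaining steps, of which there are at least $n^3$, give $-$ to $A'$ and $+$ to $B'$. The final gap is at least $\eps+n^3\delta\ge4\eps$.
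\end{proof}

The second lemma says that independent noise separates two camps that are chosen with knowledge of it. Its proof is in Appendix~\ref{app:sort}.

\begin{lem}\label{lem:sort}
Let $n=2m$, $H\ge1$, $R=\lfloor\log_2H\rfloor+1\le m$ and $\mu=1/(21R)$. For a uniformly random word of length $H$, with probability at least $1-2H^2e^{-m\mu^2/32}$ there is a balanced partition $(A,B)$ such that
\begin{equation}\label{sort}
S_B(t)\ge2\mu\sqrt t,\qquad S_A(t)-S_A(r)\le\mu\sqrt t\qquad(0\le r\le t\le H).
\end{equation}
\end{lem}

The third lemma allows a short word to be hidden at an unpredictable time. Polynomials are multilinear in finitely many of the signs $\omega_i(t)$, and their means and norms refer to mutually independent uniform signs. For a set $S$ of indices $(i,t)$, write $\chi_S$ for the product of the corresponding signs. We use Bonami's inequality \cite[Chapter 9]{OD}: $\|f\|_4\le3^{k/2}\|f\|_2$ whenever $f$ has degree at most $k$. Part (i) below is a well-known consequence.

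\begin{lem}\label{lem:poly}
Let $f$ have degree at most $k$, with $Ef=0$ and $Ef^2=1$, and put $\gamma=3^{-k}/4$.\\
(i) $P\{f<-\gamma\}\ge\gamma^2$.\\
(ii) Let $O_t(\omega)$ be the maximum of $|f(\omega')-f(\omega)|$ over all $\omega'$ that agree with $\omega$ outside the times $t+1,\dots,t+L$. If $\tau$ is a random variable in $\{0,1,\dots,\infty\}$ with $P\{\tau=t\}\le b$ for every finite $t$, then
\[
P\{\tau<\infty,\ O_\tau\ge\gamma\}\le kL(nL)^k\gamma^{-3}\sqrt b .
\]
\end{lem}

\begin{proof}
(i) H\"older's inequality gives $E|f|\ge(Ef^2)^{3/2}/(Ef^4)^{1/2}\ge4\gamma$. Since $Ef=0$, the Cauchy-Schwarz inequality yields
\[
2\gamma\le E\max\{-f,0\}\le\gamma+P\{f<-\gamma\}^{1/2}.
\]

(ii) Fix $t$ and write $f=\sum_S\chi_Sf_S$. Here $S$ runs over the sets of at most $k$ of the $nL$ indices in the window, and $f_S$ depends only on signs outside the window. There are at most $(nL)^k$ nonempty such sets, and $O_t\le2\sum_{S\ne\emptyset}|f_S|$. With $I_t=\sum_{S\ne\emptyset}\|f_S\|_2^2$, the inequalities of Bonami and Cauchy-Schwarz give
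\[
P\{O_t\ge\gamma\}^{1/2}\le\gamma^{-2}\|O_t\|_4^2\le\gamma^{-2}\cdot4\cdot3^k(nL)^kI_t=\gamma^{-3}(nL)^kI_t .
\]
The number $I_t$ is the sum of the squared coefficients of the monomials of $f$ that meet the window. A monomial meets at most $kL$ windows, so $\sum_tI_t\le kL$. Finally,
\[
P\{\tau=t,\ O_t\ge\gamma\}\le\min\{b,P\{O_t\ge\gamma\}\}\le\sqrt b\,P\{O_t\ge\gamma\}^{1/2},
\]
and we sum over $t$.
\end{proof}

The fourth lemma combines the other three. Assume \eqref{range} with $C$ sufficiently large; in particular, $n$ is large. Set
\[
L=3n^3,\qquad t_0=n^{40k},\qquad t_1=n^{90k},\qquad H=n^{200k},\qquad g_0=3\eps+2\delta t_0 .
\]
Then $\delta H\le1/10$ and $g_0\le3\delta t_0\le3/10$. In Lemma~\ref{lem:sort} we have $R\le300k\ln n$, so that $R\le m$ and $\mu\ge1/n$. A balanced split state with gap at least $g_0$ will be called \emph{safe}.

\begin{lem}\label{lem:block}
Given a safe state and a polynomial $f$ of degree at most $k$ on words of length $H$, there is a word $\omega$ with $f(\omega)\le Ef$, along which $d_\V>\eps$, and which ends in a safe state.
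\end{lem}

\begin{proof}
We may assume $Ef=0$ and $Ef^2=1$; a constant $f$ can be replaced by any such polynomial. Let the state be $(A,B,u,v)$. If $v-u\ge1/2$, every word keeps the gap at least $1/2-2\delta H\ge g_0$, and any word with $f\le0$ will do. Otherwise, reflecting opinions and signs if necessary, we may assume $u+v\le1$. Then $v\le3/4$, and no opinion can reach $1$ within $H$ steps.

\emph{Step 1: the meeting time.} Draw mutually independent uniform signs $\omega_i(t)$ for all $t\ge1$. Define $u(t)$ by \eqref{rec}, and put
\[
\Gamma(t)=v+\delta S_B(t)-u(t),\qquad \tau=\min\{t\le H:\Gamma(t)\le3\eps\},
\]
with $\min\emptyset=\infty$. Before time $\tau$ the average of $B$ exceeds $3\eps>\delta$, so $B$ is not truncated. By Lemma~\ref{lem:camps}, the system is in a split state with camps $A,B$ and gap $\Gamma(t)$ for all $t\le\min\{\tau,H\}$. The steps of $\Gamma$ have size at most $2\delta$. Hence $\tau\ge t_0$, and $\Gamma(\tau)\in(3\eps-2\delta,3\eps]$ if $\tau<\infty$.

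The variable $\delta S_B(t)$ is independent of $u(t)$. It lies on a lattice of spacing $2\delta/m$, and its atoms are at most $(mt)^{-1/2}$, by the usual bound on the central binomial coefficient. Thus, for every half-open interval $I$ of length $2\delta$,
\begin{equation}\label{atom}
P\{\Gamma(t)\in I\}\le\sqrt{m/t}.
\end{equation}
In particular, $P\{\tau=t\}\le\sqrt{m/t_0}$ for every finite $t$.

\emph{Step 2: three exceptional events.} Let $F_1=\{\tau<\infty,\ O_\tau\ge\gamma\}$ and $F_2=\{|\Gamma(H)-3\eps|\le4\delta t_1\}$. Let $F_3$ be the event that $\tau<\infty$ and that the word at the times $\tau+L+1,\dots,\tau+L+H$ has no balanced partition satisfying \eqref{sort}. Since $\tau$ is a stopping time, this word is uniform given $\tau<\infty$. By Lemma~\ref{lem:poly}(ii), \eqref{atom} and Lemma~\ref{lem:sort},
\begin{align*}
P(F_1)&\le3kn^3(3n^4)^k\gamma^{-3}n^{1/4-10k},\\
P(F_2)&\le5t_1\sqrt{m/H}\le5n^{1/2-10k},\\
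P(F_3)&\le2n^{400k}\exp\big(-c_0n/(k\ln n)^2\big)\le2n^{(400-c_0C)k},
\end{align*}
where $c_0>0$ is absolute. For large $C$, each bound is less than $\gamma^2/3=9^{-k}/48$. By Lemma~\ref{lem:poly}(i), we can fix an outcome $\omega\notin F_1\cup F_2\cup F_3$ with $f(\omega)<-\gamma$.

\emph{Step 3: repairing the word.} If $\tau=\infty$, then $\Gamma(H)>3\eps+4\delta t_1\ge g_0$, and the first $H$ steps of $\omega$ form the required word.

Suppose $\tau\le H$. Then $4\delta t_1<|\Gamma(H)-3\eps|\le2\delta(H-\tau+1)$, so $H-\tau\ge2t_1\ge t_1+L$. Let $(A',B')$ be a balanced partition satisfying \eqref{sort} for the signs after time $\tau+L$. Replace the signs at the times $\tau+1,\dots,\tau+L$ by the word of Lemma~\ref{lem:regroup} that leads to $(A',B',u',v')$. That lemma applies because the gap at time $\tau$ is at most $3\eps$ and $v+(\tau+L)\delta<1$. Since $O_\tau<\gamma$, the value of $f$ remains negative.

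The later signs are unchanged. By Lemma~\ref{lem:camps}, \eqref{sort} and induction on $s$, the system is in a split state with camps $A',B'$ at each time $\tau+L+s\le H$, the camp $B'$ is not truncated, and the gap is at least
\[
\big(v'+2\delta\mu\sqrt s\big)-\big(u'+2\delta+\delta\mu\sqrt s\big)\ge3\eps+\delta\mu\sqrt s .
\]
At time $H$ we have $s\ge t_1$, so $\mu\sqrt s\ge n^{45k-1}\ge2t_0$. The final state is safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The polarized state is safe. Let $\mathcal W_j$ be the set of words of length $jH$ along which $d_\V>\eps$ and for which the state is safe at the times $H,2H,\dots,jH$.

Let $f$ be a polynomial of degree at most $k$ on words of length $jH$, with $Ef=0$. Fixing the earlier blocks of length $H$ and averaging over the later ones leaves a polynomial of degree at most $k$ in the current block. By Lemma~\ref{lem:block}, we can choose the blocks one after another so that the conditional mean of $f$ never increases and the resulting word belongs to $\mathcal W_j$. Thus $f(\omega)\le0$ for some $\omega\in\mathcal W_j$.

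It follows that the origin lies in the convex hull of the vectors
\[
\big(\chi_S(\omega)\big)_{1\le|S|\le k},\qquad\omega\in\mathcal W_j,
\]
for otherwise a separating hyperplane would give such a polynomial that is positive on all of $\mathcal W_j$. Hence there is a probability measure $P_j$ on $\mathcal W_j$ under which every $\chi_S$ with $1\le|S|\le k$ has mean zero. Under $P_j$ the signs are therefore uniform and $k$-wise independent.

Extend each $P_j$ to infinite arrays by appending independent uniform signs. The space of infinite sign arrays is compact, so a subsequence converges weakly to a measure $P_\infty$. Probabilities of events depending on finitely many signs pass to the limit. Thus the signs are uniform and $k$-wise independent under $P_\infty$, and a.s.\ the first $jH$ steps belong to $\mathcal W_j$ for every $j$. This gives $d_\V(t)>\eps$ for all $t$ and $d_\V(jH)\ge g_0\ge3\eps$ for all $j$.
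\end{proof}

\begin{rem}
The bound on $\eps$ serves only to make a single endpoint of $[0,1]$ relevant in each block. For the model on the real line \cite{SGCC}, where $\Pi$ is omitted, the same proof works for every $\eps>0$, starting from two equal camps at distance at least $g_0$.
\end{rem}

\begin{rem}
Condition \eqref{sch} also allows biased noise, for which the question is much easier. Under \eqref{sch}, independence of order $2n\lceil1/a\rceil$ suffices. Indeed, consider disjoint blocks of $\lceil1/a\rceil$ steps, and for each block the event that all its noises are at least $a$. These events are pairwise independent with probabilities bounded away from zero. So a.s.\ one of them occurs, and it moves every opinion to $1$.

The order of magnitude $n/a$ cannot be lowered when $n=2m$, $\eps\le1/8$, $a=\delta$ and $p=1/4$. Put $h=\lfloor1/(16\delta)\rfloor$ and take $mh$ variables $\zeta$, each the minimum of its own two signs. For independent signs, their sum is positive with probability at most $e^{-mh/8}$, by Hoeffding's inequality. If $16\cdot81^k<e^{mh/8}$, then Lemma~\ref{lem:poly}(i) in degree $2k$ and the separation argument give uniform $2k$-wise independent signs for which the sum is never positive. Use independent copies for each camp and each block of $h$ steps, with noise $\delta\zeta$ on the left and $-\delta\zeta$ on the right. This noise is $k$-wise independent. From the polarized state, \eqref{wall} and its mirror image give $u(t)\le2\delta+2\delta h\le1/4$ and $v(t)\ge3/4$ forever.
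\end{rem}

\section{An Example}\label{sec:ex}

The law in Theorem~\ref{thm:nec} is not explicit, but the exchange behind it can be followed by hand. Take $n=4$ and $\delta=\eps/2$. The table lists opinions in units of $\eps$, measured from a point far from both endpoints.
\[
\begin{array}{c|c|cccc}
t&\omega(t)&x_1&x_2&x_3&x_4\\\hline
0&&0&0&3/2&3/2\\
1&(-,+,-,-)&-1/2&1/2&1&1\\
2&(-,+,+,+)&-1/2&1&4/3&4/3\\
3&(+,+,-,+)&0&31/18&13/18&31/18\\
4&(-,+,-,+)&-5/36&17/9&13/24&17/9
\end{array}
\]
Agent $2$ is a bridge at time $1$ and joins the right camp at time $2$. Agent $3$ is a bridge at time $3$ and joins the left camp at time $4$. The camps $\{1,2\},\{3,4\}$ have become $\{1,3\},\{2,4\}$, and $d_\V>\eps$ at every step. In general, a bridge shortens the distance between camps of size about $n/2$ by up to about $4\eps/n$ per step, while the noise can restore $2\delta$. These effects balance at $\delta\approx2\eps/n$.

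\section{Conclusions}\label{sec:con}

The critical strength $\eps/2$ of the noisy HK model cannot be derived from any fixed order of independence. For sufficiently weak zero-mean noise with variances bounded away from zero, order four suffices and order three does not. For two equal camps and any fixed order $k\ge4$, the critical strength in the worst case over $\eps$ is $(2+o(1))\eps/n$. Two questions remain open: the order of the critical ratio for arbitrary initial states, and how far the condition $\eps\le n^{-Ck}$ in Theorem~\ref{thm:nec} can be relaxed.

\appendix
\section{Proof of Lemma \ref{lem:two}}\label{app:two}

Measure opinions in units of $\eps$, so that the threshold is $1$ and the noise is bounded by $\delta=1/(m+30)$. Write $d(t)=d_\V(t)>1$ and
\[
A(t)=\{i:\max_jx_j(t)-x_i(t)>1\},\qquad B(t)=\{i:x_i(t)-\min_jx_j(t)>1\}.
\]
Both sets are nonempty, and $A(0),B(0)$ are the two camps. The set $U(t)=\V\setminus(A(t)\cup B(t))$ consists of the agents who see everyone. We shall prove that, for all $t$,
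\begin{equation}\label{nest}
A(t+1)\subset A(t),\qquad B(t+1)\subset B(t).
\end{equation}
This suffices. Indeed, $A(t)$ is then eventually constant. It is disjoint from $B(t)$, so its members see each other, and they lie strictly to the left of all other agents. Hence it is a left group.

The proof of \eqref{nest} uses only $|x_i(t+1)-\tx_i(t)|\le\delta$ and is symmetric under reflection. Suppose \eqref{nest} holds at all times before $t$. Then $A(t)$ and $B(t)$ are disjoint and have at most $m$ elements each; if $U(t)=\emptyset$, they are the original camps. Let $\alpha(t)$ and $\beta(t)$ be the mean opinions of $\V\setminus B(t)$ and $\V\setminus A(t)$. These are the smallest and the largest local average. Put $g(t)=\beta(t)-\alpha(t)$ and
\[
p(t)=\max\Big\{\max_{i\notin B(t)}\big(\tx_i(t)-\alpha(t)\big),\ \max_{i\notin A(t)}\big(\beta(t)-\tx_i(t)\big)\Big\}.
\]
Then $d(t+1)\le g(t)+2\delta$, and \eqref{nest} holds at time $t$ if $p(t)\le1-2\delta$.

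An agent outside $B(t)$ sees the leftmost agent, so its local average is at most the mean of all opinions. That mean exceeds $\alpha(t)$ by $|B(t)|/n\le1/2$ times the difference between the mean of $B(t)$ and $\alpha(t)$. With the symmetric statement, we get
\begin{equation}\label{pb}
p(t)\le d(t)/2,\qquad\text{and}\qquad p(t)\le g(t)/2\ \text{ if }U(t)=\emptyset .
\end{equation}

We show by induction that every time $t$ has one of three types:
\begin{itemize}
\item[(a)] $U(t)\ne\emptyset$ and $d(t)\le2-4\delta$;
\item[(b)] $U(t)=\emptyset$, $g(t)>2-6\delta$ and $p(t)\le1/3$;
\item[(c)] $U(t)=\emptyset$ and $g(t)\le2-6\delta$.
\end{itemize}
By \eqref{pb}, each type implies $p(t)\le1-2\delta$, and hence \eqref{nest} at time $t$. Time $0$ has type (b) or (c), since $p(0)=0$.

\emph{Type (a).} Let $j=|U(t)|\ge1$. The sets $\V\setminus B(t)$ and $\V\setminus A(t)$ contain $U(t)$ and have at most $m+j$ elements. For each agent of $U(t)$, the distances to the two extreme opinions add up to $d(t)$. Therefore $g(t)\le d(t)-jd(t)/(m+j)$, and
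\[
d(t+1)\le\frac m{m+1}(2-4\delta)+2\delta\le2-4\delta,
\]
because $\delta\le1/(m+3)$. Since $U(t+1)\supset U(t)$, the next time has type (a).

\emph{Type (b).} At time $t+1$ the distance between the two original camps is at least $g(t)-2/3-2\delta>4/3-8\delta>1$. By \eqref{nest}, each camp is a clique. Thus $U(t+1)=\emptyset$ and $p(t+1)=0$, and the next time has type (b) or (c).

\emph{Type (c).} Here $d(t+1)\le2-4\delta$, so we only have to exclude
\[
U(t+1)=\emptyset,\qquad g(t+1)>2-6\delta,\qquad p(t+1)>1/3 .
\]
Suppose these hold. Write $A,B$ for the original camps, omit the argument $t$, and put
\[
F=\sum_{i\in A}(\tx_i-\alpha)+\sum_{j\in B}(\beta-\tx_j).
\]
All terms are nonnegative, and $g(t+1)\le g-F/m+2\delta$. Consequently
\begin{equation}\label{Fup}
F<2m\delta,\qquad g>2-8\delta .
\end{equation}

By symmetry we may assume $\tx_i(t+1)-\alpha(t+1)>1/3$ for some $i\in A$. At time $t+1$ this agent sees all of $A$ and a set $J\subset B$. Since $d(t+1)\le2$, we have $2|J|/(m+|J|)>1/3$, that is, $|J|>m/5$. By \eqref{Fup}, some $j\in J$ has $\beta-\tx_j<10\delta$. As $i$ and $j$ are neighbors at time $t+1$, we have $\tx_i\ge\tx_j-1-2\delta$. A rightmost agent $a$ of $A$ at time $t$ therefore satisfies
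\begin{equation}\label{far}
\tx_a-\alpha\ge\tx_i-\alpha>g-1-12\delta>1-20\delta>0 .
\end{equation}
In particular $p(t)>0$. Hence $t\ge1$, and by the two previous cases time $t-1$ has type (c). So $d\le2-4\delta$. Since $a$ does not see the rightmost agent,
\[
\beta-x_a>1-(d-g)>1-4\delta .
\]

At time $t$, the agent $a$ sees all of $A$ and the $\theta m$ leftmost members of $B$, for some $\theta\in(0,1]$. Thus $\tx_a-\alpha\le\theta g/(1+\theta)$, and \eqref{far} gives $\theta>(1-20\delta)/(1+12\delta)$. Each of these $\theta m$ agents $j$ sees all of $B$ and at least one member of $A$, so
\[
\beta-\tx_j\ge\frac{\beta-x_a}{m+1}>\frac{1-4\delta}{m+1}.
\]
Adding their contributions to that of $a$, and using $\delta=1/(m+30)$, we obtain
\begin{align*}
F&>(1-20\delta)\Big(1+\frac m{m+1}\cdot\frac{1-4\delta}{1+12\delta}\Big)
=(m+10)\delta\Big(1+\frac{m(m+26)}{(m+1)(m+42)}\Big)\\
&\ge(m+10)\delta\Big(1+\frac m{m+17}\Big)>2m\delta .
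\end{align*}
This contradicts \eqref{Fup} and completes the induction. \hfill$\Box$

\section{Proof of Lemma \ref{lem:sort}}\label{app:sort}

Split the agents into $m$ pairs. Assign to each pair one of the $R$ horizons $1,2,4,\dots,2^{R-1}$, so that each horizon is used by at least $\lfloor m/R\rfloor\ge m/(2R)$ pairs. In a pair with horizon $h$, put into $B$ the agent whose first $h$ signs have the larger sum, breaking ties by index, and put the other agent into $A$.

Let $Y(t)$ and $X(t)$ be the partial sums of the signs of the members of this pair in $B$ and in $A$, respectively. Then $EX(t)=-EY(t)$. The number $2EY(h)$ is the mean absolute value of a sum $W$ of $2h$ independent signs. Since $EW^4\le3(EW^2)^2$, H\"older's inequality gives $EY(h)\ge\sqrt{h/6}$. The first $h$ time steps are exchangeable, and the later ones are independent of the choice. Hence
\[
EY(t)=\min\{t/h,1\}\,EY(h).
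\]
In particular $E(S_A(t)-S_A(r))\le0$ for $r\le t$. For $1\le t\le H$, some horizon lies in $(t/2,t]$, so
\[
ES_B(t)\ge\frac1{2R}\sqrt{\frac t{12}}\ge3\mu\sqrt t .
\]

Fix $0\le r<t\le H$, and let $Z$ be either $Y(t)/\sqrt t$ or $-(X(t)-X(r))/\sqrt t$. Then $\sqrt t\,|Z|$ is at most the larger absolute value of two fixed sums of at most $t$ independent signs. It follows that $Ee^{2|Z|}\le4e^2$. Since $z^2e^{-|z|}\le4e^{-2}$, we get $EZ^2e^{|Z|}\le16$. By Taylor's formula, for $0\le\lambda\le1$,
\[
Ee^{-\lambda Z}\le1-\lambda EZ+8\lambda^2\le\exp(-\lambda EZ+8\lambda^2).
\]
The $m$ pairs are independent. Taking $\lambda=\mu/16$ in the exponential Markov inequality, the average of their variables $Z$ falls more than $\mu$ below its mean with probability at most $e^{-m\mu^2/32}$. Each inequality in \eqref{sort} therefore fails with at most this probability. There are at most $2H^2$ nontrivial inequalities, and a union bound completes the proof. \hfill$\Box$

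\begin{thebibliography}{99}

\bibitem{HK}
R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artificial Societies and Social Simulation}, vol.5, no.3, 2002.

\bibitem{BHT}
V. D. Blondel, J. M. Hendrickx, and J. N. Tsitsiklis, On Krause's multi-agent consensus model with state-dependent connectivity, \emph{IEEE Trans. Autom. Control}, vol.54, no.11, pp.2586-2597, 2009.

\bibitem{Mas}
M. M\"as, A. Flache, and D. Helbing, Individualization as driving force of clustering phenomena in humans, \emph{PLoS Computational Biology}, vol.6, no.10, e1000959, 2010.

\bibitem{Pineda}
M. Pineda, R. Toral, and E. Hern\'andez-Garc\'ia, The noisy Hegselmann-Krause model for opinion dynamics, \emph{Eur. Phys. J. B}, vol.86, 490, 2013.

\bibitem{SCH}
W. Su, G. Chen, and Y. Hong, Noise leads to quasi-consensus of Hegselmann-Krause opinion dynamics, \emph{Automatica}, vol.85, pp.448-454, 2017; arXiv:1512.05058.

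\bibitem{SGCC}
W. Su, J. Guo, X. Chen, and G. Chen, Noise-induced synchronization of Hegselmann-Krause dynamics in full space, \emph{IEEE Trans. Autom. Control}, vol.64, no.9, pp.3804-3808, 2019.

\bibitem{SJYC}
W. Su, M. Jiang, Y. Yu, and G. Chen, Properties of quasi-synchronization time of high-dimensional Hegselmann-Krause dynamics, arXiv:2507.08900, 2025.

\bibitem{CSDH}
G. Chen, W. Su, S. Ding, and Y. Hong, Heterogeneous Hegselmann-Krause dynamics with environment and communication noise, arXiv:1912.10753, 2019.

\bibitem{Janson}
S. Janson, Some pairwise independent sequences for which the central limit theorem fails, \emph{Stochastics}, vol.23, pp.439-448, 1988.

\bibitem{BKR}
I. Benjamini, G. Kozma, and D. Romik, Random walks with $k$-wise independent increments, \emph{Electron. Commun. Probab.}, vol.11, pp.100-107, 2006.

\bibitem{BGP}
I. Benjamini, O. Gurel-Gurevich, and R. Peled, On $K$-wise independent distributions and Boolean functions, arXiv:1201.3261, 2012.

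\bibitem{AH}
P. Austrin and J. H\aa stad, Randomly supported independence and resistance, \emph{SIAM J. Comput.}, vol.40, no.1, pp.1-27, 2011.

\bibitem{RMF}
M. Roozbehani, A. Megretski, and E. Frazzoli, Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms, \emph{Proc. 47th IEEE Conference on Decision and Control}, 2008.

\bibitem{Martinsson}
A. Martinsson, An improved energy argument for the Hegselmann-Krause model, \emph{J. Difference Equ. Appl.}, vol.22, no.4, 2016.

\bibitem{WH}
E. Wedin and P. Hegarty, A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics, \emph{Discrete Comput. Geom.}, vol.53, pp.478-486, 2015.

\bibitem{OD}
R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
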